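# Efficient Bandit Algorithms for Online Prediction with Several Correct Labels, and Their Limits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning, Bandit algorithms, Multilabel prediction, Computational lower bounds

## Abstract

The Banditron [Kakade et al., 2008] learns a linear multiclass predictor from right-or-wrong feedback, provided that each instance has exactly one correct label. We allow between 1 and $m$ correct labels out of $k$, and assume that a linear predictor of complexity $D$ ranks them above the other labels with a margin. The learner still predicts one label per round.

We give a first-order algorithm whose expected number of correct predictions in $T$ rounds is at least $T/(m-1)-O(\sqrt{kDT})$. For $m=2$ this matches the Banditron's mistake bound. We then give a polynomial-time kernel algorithm that makes $\exp(O(m^3\log^2(mD)))\sqrt{kT}$ expected mistakes for every $m$.

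Finally, assume that Learning with Errors is subexponentially hard, and fix $\epsilon>0$. When $m$ is a suitable small power of the logarithm of the dimension, no polynomial-time learner can guarantee a success rate above $m^{-1+\epsilon}$ within polynomially many rounds. In this regime the best rate available at polynomial cost is $1/m$, up to a factor $m^\epsilon$, and the cost of doing better is quasi-polynomial. The lower bound does not cover fixed $m\ge3$.

## 1. Introduction

A system that recommends one item finds out only whether that item was acceptable. Kakade et al. [2008] modeled this as multiclass prediction with bandit feedback, and their Banditron makes $O(\sqrt{kDT})$ mistakes on separable data. Their model gives each instance a single correct label, although a user will often accept any of several items. For this reason they removed the multilabel documents from their Reuters experiment, and sketched an extension in which several labels are shown at once. We ask what can be learned when several labels may be correct and only one is shown.

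The usual notion of separability for such data is that a linear predictor ranks every correct label above every incorrect one [Elisseeff and Weston, 2001, Crammer and Singer, 2003]. The cutoff between the two groups may vary arbitrarily from round to round, as it would if some users were harder to please than others.

This problem looks no harder than the original one. The Perceptron solves it with full information, an inefficient learner solves it with bandit feedback, and extra correct labels can only help a fixed predictor. However, a Perceptron update needs two facts about the same instance: that one label is wrong and that another is right. With a single correct label, the second fact implies the first. With several, one round of feedback no longer supplies both.

Later work has improved the single-label guarantees [Daniely and Helbertal, 2013, Beygelzimer et al., 2017, van der Hoeven, 2020]. In particular, Beygelzimer et al. [2019] use kernels to obtain finite mistake bounds, which are exponential either in $k$ or in a power of the inverse margin. Gentile and Orabona [2014] treat multilabel bandit feedback when each label follows a generalized linear model. Pour et al. [2026] and Hanneke et al. [2026] characterize learnability with multiple correct answers through combinatorial dimensions.

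The closest work is that of Diakonikolas et al. [2024], who study bandits whose rewards are sorted by a linear score. They improve on a uniformly random action by an amount proportional to the smallest gap between two expected rewards. In our setting that gap can be zero, since incorrect labels tie. They also remark that the noiseless problem reduces efficiently to linear classification. Our lower bound shows that, under a lattice assumption, this fails when ties are allowed and only one reward is observed.

We prove three results.

1. A Banditron-like algorithm has success rate $1/(m-1)$, whatever the number of labels, up to an additive $O(\sqrt{kDT})$ in the number of successes (Section 3). A second correct label therefore costs only a constant factor in the mistake bound.
2. For every $m$, a polynomial-time algorithm makes $\sqrt{kT}$ mistakes on separable data, times a factor that depends only on $m$ and $D$. The factor is quasi-polynomial in $D$ when $m$ is polylogarithmic (Section 4).
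3. Under subexponential hardness of Learning with Errors (LWE), and for slowly growing $m$, the rate in the first result is optimal up to $m^\epsilon$, and the factor in the second cannot be made polynomial (Section 5). This holds for i.i.d. examples, all but a vanishing fraction of which have exactly one correct label.

## 2. Problem Setting

A sequence $(\mathbf x_1,Y_1),\dots,(\mathbf x_T,Y_T)$ is fixed in advance. Here $\mathbf x_t\in\mathbb R^d$, $\|\mathbf x_t\|\le1$, $Y_t\subseteq[k]$ and $1\le|Y_t|\le m$, for a known $m$ with $2\le m\le k$. On round $t$ the learner sees $\mathbf x_t$, predicts $\tilde y_t\in[k]$, and observes only $\mathbf 1[\tilde y_t\in Y_t]$. We write $S$ for the number of correct predictions and $M=T-S$ for the number of mistakes.

The ranking hinge-loss of a matrix $W\in\mathbb R^{k\times d}$ is
$$\ell(W;(\mathbf x,Y))=\max_{a\in Y,\ b\notin Y}\,[1-(W\mathbf x)_a+(W\mathbf x)_b]_+ ,$$
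and is zero if $Y=[k]$. For a comparator $W^\star$, let
$$L=\sum_{t=1}^T\ell(W^\star;(\mathbf x_t,Y_t)),$$
and let $D\ge2$ be a known upper bound on $2\|W^\star\|_F^2$. The sequence is *separable with complexity $D$* if $L=0$ for some such $W^\star$. We write $\mathbf e_a$ for a standard basis vector, and $\log$ is to base 2.

Two baselines will be useful. Suppose that the top label $\hat y$ under the current matrix $W$ is incorrect, and that a correct label $a$ is known. The Perceptron then adds $(\mathbf e_a-\mathbf e_{\hat y})\mathbf x_t^\top$ to $W$. On separable data this raises $\langle W^\star,W\rangle$ by at least 1 and $\|W\|_F^2$ by at most 2. Starting from zero, there are therefore at most $D$ such updates.

With unlimited computation, bandit feedback also gives a finite bound, by the guessing technique of Auer and Long [1999] and Daniely and Helbertal [2013].

**Lemma 1.** *Some bandit algorithm makes at most $2kD\ln(2k)$ mistakes on every sequence that is separable with complexity $D$.*

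*Proof.* Keep a pool of weighted Perceptrons, starting with one of weight 1, and predict by weighted plurality. After a mistake, replace each Perceptron that voted for the predicted label by $k$ copies, each with a $1/(2k)$ share of its weight. Copy $a$ is updated as if $a$ were correct.

Each mistake multiplies the total weight by at most $1-1/(2k)$. Some member of the pool has always guessed correctly, so it has made at most $D$ updates and has weight at least $(2k)^{-D}$. Comparing the two bounds gives the claim. □

The obstacles studied below are therefore computational.

## 3. The Ranking Banditron

One prediction per round gives an unbiased estimate of any *affine* function of the indicator vector of $Y_t$. The Perceptron update above is not affine, so we need a substitute.

Let $\hat y_1,\dots,\hat y_m$ be the learner's top labels, and let $\mathbf v$ be the uniform distribution on $\hat y_2,\dots,\hat y_m$. Our substitute is
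$$\mathbf g=\sum_{a\in Y}\mathbf e_a-\mathbf e_{\hat y_1}-(|Y|-1)\mathbf v. \tag{1}$$
We divide this update by a measure of the current margin. The same device is used for Massart noise by Chen et al. [2020] and Diakonikolas et al. [2024].

> **Algorithm 1: The Ranking Banditron**
>
> Parameter: $\gamma\in(0,1]$. Set $\eta=\gamma/(k(m+1))$ and $W^1=\mathbf 0$. On round $t$:
>
> 1. Let $\mathbf z=W^t\mathbf x_t$, and let $\hat y_1,\dots,\hat y_m$ index its $m$ largest entries in decreasing order.
> 2. Set $\mathbf v=\frac1{m-1}\sum_{i=2}^m\mathbf e_{\hat y_i}$, $\ \theta=\langle\mathbf v,\mathbf z\rangle$, and $G=1+z_{\hat y_1}-\theta$.
> 3. For $a\ne\hat y_1$ set $Q(a)=\dfrac{[z_a-\theta]_+}{(m-1)G}$. Give the remaining probability to $\hat y_1$.
> 4. Predict $\tilde y_t$ drawn from $P(a)=(1-\gamma)Q(a)+\gamma/k$.
> 5. Set $\tilde{\mathbf g}=\dfrac{\mathbf 1[\tilde y_t\in Y_t]-\mathbf 1[\tilde y_t=\hat y_1]}{P(\tilde y_t)}\,(\mathbf e_{\tilde y_t}-\mathbf v)$.
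> 6. Update $W^{t+1}=W^t+(\eta/G)\,\tilde{\mathbf g}\,\mathbf x_t^\top$.

Note that $G\ge1$. Apart from $\hat y_1$, only $\hat y_2,\dots,\hat y_{m-1}$ can score above $\theta$, and each receives probability at most $1/(m-1)$. So $Q$ is a distribution, and $Q(\hat y_1)\ge1/(m-1)$.

For $m=2$ the rule is simple. If the leader fails, weight moves from it to the runner-up. If a label outside the top two succeeds, weight moves from the runner-up to that label.

**Theorem 2 (Success Bound).** *For every sequence as in Section 2 and every comparator $W^\star$, Algorithm 1 satisfies*
$$\mathbb E[S]\ \ge\ \frac{(1-\gamma)T}{m-1}-4L-\frac{3kD}{\gamma}.$$

We record two consequences before giving the proof.

**Corollary 3 (Any $m$).** *If $T\ge3(m-1)kD$, the choice $\gamma=\sqrt{3(m-1)kD/T}$ gives*
$$\mathbb E[S]\ge\frac T{m-1}-4L-2\sqrt{\frac{3kDT}{m-1}}.$$

**Corollary 4 (Two correct labels).** *If $m=2$ and $T\ge3kD$, the same choice gives $\mathbb E[M]\le4L+2\sqrt{3kDT}$.*

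**Analysis:** Fix a round and write $Y=Y_t$, $\mathbf z^\star=W^\star\mathbf x_t$ and $\ell_t=\ell(W^\star;(\mathbf x_t,Y))$. Let $\mathbb E_t$ denote expectation given the earlier rounds. Put $\iota=\mathbf 1[\hat y_1\notin Y]$ and $\Gamma=\sum_{a\in Y}g_a$. Summing over the possible predictions gives
$$\mathbb E_t[\tilde{\mathbf g}]=\sum_{a\in Y\setminus\{\hat y_1\}}(\mathbf e_a-\mathbf v)-\iota\,(\mathbf e_{\hat y_1}-\mathbf v)=\mathbf g. \tag{2}$$

**Lemma 5.** *We have $\Gamma\ge\iota$, and*
$$\langle\mathbf z^\star,\mathbf g\rangle\ge\Gamma-m\ell_t,\qquad \frac{\langle\mathbf z,\mathbf g\rangle}{G}\le(m-1)Q(Y)-1+\frac{\iota}{G}.$$

*Proof.* Since $1\le|Y|\le m$, the vector $\mathbf e_{\hat y_1}+(|Y|-1)\mathbf v$ has entries in $[0,1]$ that sum to $|Y|$. Hence $\mathbf g$ is nonnegative on $Y$ with total $\Gamma\le m$, and nonpositive off $Y$ with total $-\Gamma$. It follows that $\langle\mathbf z^\star,\mathbf g\rangle\ge\Gamma(1-\ell_t)\ge\Gamma-m\ell_t$. If $\iota=1$ then $g_{\hat y_1}=-1$, so $\Gamma\ge1$.

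For the last claim, Eq. (2) and the definition of $Q$ give
$$\frac{\langle\mathbf z,\mathbf g\rangle}G\le(m-1)\,Q(Y\setminus\{\hat y_1\})-\iota\Big(1-\frac1G\Big).$$
Since $Q(\hat y_1)\ge1/(m-1)$, the first term on the right is at most $(m-1)Q(Y)-(1-\iota)$. □

The next lemma shows that progress pays for the variance of the update.

**Lemma 6.** *Let $V=\frac\eta2\mathbb E_t\|\tilde{\mathbf g}\|^2$. If $Y\ne\{\hat y_1,\dots,\hat y_m\}$, then $V\le\Gamma$. Otherwise $\mathbf g=\mathbf 0$, $Q(Y)=1$ and $V\le m-2$.*

*Proof.* The estimate vanishes unless $\tilde y_t$ lies in the symmetric difference $Y\triangle\{\hat y_1\}$. Using $\|\mathbf e_a-\mathbf v\|^2\le2$ and $P(a)\ge\gamma/k$, we get
$$V\le\frac{|Y\triangle\{\hat y_1\}|}{m+1}\le1 .$$
This settles the case $\Gamma\ge1$.

If $\Gamma<1$, then $\hat y_1\in Y$ by Lemma 5. Also $Y\subseteq\{\hat y_1,\dots,\hat y_m\}$, since any other correct label $a$ has $g_a=1$. With $j=|Y|-1$ we then have $\Gamma=j(1-\frac j{m-1})$ and $V\le\frac j{m+1}$. For $j\le m-2$ this gives $V\le\Gamma$.

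For $j=m-1$ we have $\mathbf g=\mathbf 0$ and $Q(Y)=1$. If $m\ge3$, then $V\le1\le m-2$. If $m=2$, then $\mathbf v=\mathbf e_{\hat y_2}$, so $V=0$. □

*Proof of Theorem 2.* Define $\Delta_t=\langle2\mathbf z^\star-\mathbf z,\mathbf g\rangle/G-V/G^2$. We claim that
$$\Delta_t\ge1-(m-1)Q(Y)-2m\ell_t. \tag{3}$$
In the first case of Lemma 6, this follows from Lemma 5 because $2\Gamma/G-\iota/G-\Gamma/G^2\ge0$. In the second case, $\Delta_t\ge2-m=1-(m-1)Q(Y)$.

Expanding the update and using $\|\mathbf x_t\|\le1$ gives
$$\|W^t-2W^\star\|_F^2-\mathbb E_t\|W^{t+1}-2W^\star\|_F^2\ge2\eta\Delta_t .$$
Summing over $t$ yields $\sum_t\mathbb E[\Delta_t]\le D/\eta$. Writing $Q_t$ for the distribution $Q$ on round $t$, Eq. (3) now gives
$$\sum_t\mathbb E[Q_t(Y_t)]\ge\frac{T-2mL-k(m+1)D/\gamma}{m-1}\ge\frac T{m-1}-4L-\frac{3kD}\gamma .$$
Round $t$ succeeds with conditional probability at least $(1-\gamma)Q_t(Y_t)$, which proves the theorem. □

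## 4. Mistake Bounds Under Separability

We now show that the Banditron's dependence on $k$ and $T$ can be kept for every $m$, at the price of a larger dependence on $D$.

**Theorem 7 (Mistake Bound).** *There is an algorithm, taking $m$, $D$ and $T$ as input and running in time polynomial in $k$, $d$, $T$ and $\log D$, that satisfies*
$$\mathbb E[M]\le\exp\!\big(O(m^3\log^2(mD))\big)\sqrt{kT}$$
*on every sequence that is separable with complexity $D$ and has $1\le|Y_t|\le m$.*

The algorithm rests on one observation: *among any $m+1$ labels, the one that $W^\star$ ranks lowest is incorrect.* We can therefore reduce $k$ labels to $m$ by repeatedly discarding one label from a list of $m+1$. No decision involves more than $m+1$ labels, and this keeps $k$ out of the exponent.

Each decision is made by a kernel Perceptron that we call a *selector*. For a list $A=(a_1,\dots,a_h)$ of $h\ge2$ distinct labels, let $\nu=h^3(\lceil\log D\rceil+1)$ and
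$$\psi(A,\mathbf x)=\frac{(1,\ \mathbf e_{a_1}\otimes\mathbf x,\ \dots,\ \mathbf e_{a_h}\otimes\mathbf x)}{\sqrt{h+1}},\qquad\Phi(A,\mathbf x)=\psi(A,\mathbf x)^{\otimes\nu}.$$
Then $\|\Phi\|\le1$, and the kernel $\langle\Phi,\Phi'\rangle=\langle\psi,\psi'\rangle^\nu$ is easy to compute.

A selector of size $h$ keeps vectors $\mathbf w_1,\dots,\mathbf w_h$, initially zero. It selects the label $a_i$ for which $\langle\mathbf w_i,\Phi\rangle$ is largest. To *penalize* that selection, it sets
$$\mathbf w_j\leftarrow\mathbf w_j+\big(\tfrac1h-\mathbf 1[j=i]\big)\Phi\qquad\text{for all }j.$$
A penalty is *justified by* a matrix $W$ if $(W\mathbf x)_{a_i}\le\max_j(W\mathbf x)_{a_j}-1$.

> **Algorithm 2: Discard and Choose**
>
> Parameter: $\gamma\in(0,1]$. Keep two selectors: a *discarder* of size $m+1$ and a *chooser* of size $m$. On round $t$:
>
> 1. Start with the list $(1,\dots,m)$. For $a=m+1,\dots,k$, append $a$ and remove the label that the discarder selects.
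> 2. With probability $\gamma$, predict a uniformly random label. If it is correct and was removed in step 1, penalize the selection that removed it.
> 3. Otherwise, predict the label that the chooser selects from the final list. If it is incorrect, penalize that selection.

The polynomials in the next proof come from Newman's [1964] rational approximation of the sign function. We clear denominators as in Beigel et al. [1995], Klivans and Servedio [2008] and Beygelzimer et al. [2019].

**Lemma 8.** *There is a number $\Lambda$ with $1\le\Lambda\le\exp(O(h^3\log^2(hD)))$ for which the following holds. Let $2\|W\|_F^2\le D$. If a selector receives $U$ penalties, of which $U'$ are not justified by $W$, then $U\le\Lambda+4\sqrt\Lambda\,U'$.*

*Proof.* Let
$$\varphi(u)=\prod_{l=0}^{\lceil\log D\rceil}(u+2^l)^{2h}.$$
For $u\ge0$ we have $\varphi(u)\ge1$ and $0\le\varphi(-u)\le\varphi(u)$. For $1\le u\le D$, some $l$ satisfies $2^l\le u<2^{l+1}$. Then $|2^l-u|\le(2^l+u)/3$, so $\varphi(-u)\le9^{-h}\varphi(u)$.

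Put $z_i=(W\mathbf x)_{a_i}$, and note that $|z_i-z_j|\le\sqrt D\le D$. Define
$$\Omega=\prod_{i<j}\big(\varphi(z_i-z_j)+\varphi(z_j-z_i)\big),\qquad f_i=4^h\,\Omega\prod_{j\ne i}\frac{\varphi(z_i-z_j)}{\varphi(z_i-z_j)+\varphi(z_j-z_i)} .$$
Then $\Omega\ge1$ and every $f_i$ is nonnegative. If $z_j$ is the largest score, each fraction in $f_j$ is at least $1/2$, so $f_j\ge2^{h+1}\Omega\ge2h\Omega$. If $z_i\le\max_jz_j-1$, then $f_i\le(4/9)^h\Omega\le\Omega$. For such an $i$,
$$\frac1h\sum_jf_j-f_i\ge1. \tag{4}$$

Each $f_i$ is a polynomial in $z_1,\dots,z_h$ of degree at most $\nu$. Its coefficients have absolute sum at most $4^h2^{h^2}(2D+2)^\nu$. Each of $1,z_1,\dots,z_h$ is a linear functional of $\psi$ with norm at most $\sqrt{(h+1)D}$, and these functionals do not depend on $A$ or $\mathbf x$. Taking tensor products, we obtain fixed vectors $\mathbf w_i^\star$ with $f_i=\langle\mathbf w_i^\star,\Phi\rangle$ and $\sum_i\|\mathbf w_i^\star\|^2\le\Lambda$, for a $\Lambda$ of the stated size.

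A penalty raises $\sum_j\|\mathbf w_j\|^2$ by at most 1, because the selected score is at least the average score. A justified penalty raises $\sum_j\langle\mathbf w_j^\star,\mathbf w_j\rangle$ by at least 1, by Eq. (4). Any other penalty lowers it by at most $\sqrt\Lambda$. By Cauchy–Schwarz,
$$U-(1+\sqrt\Lambda)U'\le\sqrt{\Lambda U}\le(\Lambda+U)/2,$$
and rearranging gives the claim. □

*Proof of Theorem 7.* We may assume $T\ge k$, since otherwise $M\le T\le\sqrt{kT}$. Let $\Lambda$ be the larger of the values in Lemma 8 for $h=m$ and $h=m+1$.

The discarder is penalized only for removing a correct label from a list of $m+1$. That list also contains an incorrect label, so the penalty is justified by $-W^\star$. The discarder therefore receives at most $\Lambda$ penalties.

Let $F$ be the number of rounds on which some correct label is removed. On each such round the discarder is penalized with conditional probability at least $\gamma/k$. Hence $\mathbb E[F]\le k\Lambda/\gamma$.

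On all other rounds the final list contains a correct label, so any penalty of the chooser is justified by $W^\star$. The chooser thus receives at most $\Lambda+4\sqrt\Lambda F$ penalties. Every mistake either occurs in step 2 or penalizes the chooser, so
$$\mathbb E[M]\le\gamma T+\Lambda+4\Lambda^{3/2}k/\gamma .$$
Taking $\gamma=\sqrt{k/T}$ gives $\mathbb E[M]\le6\Lambda^{3/2}\sqrt{kT}$.

Each round makes at most $k$ selections and stores at most one pair $(A,\mathbf x)$, which gives the running time. □

## 5. A Computational Lower Bound

Algorithm 1 reaches a success rate of about $1/m$ in polynomially many rounds. For polylogarithmic $m$, Algorithm 2 reaches a rate near 1 in quasi-polynomially many. We now show that, under a standard lattice assumption, polynomial cost cannot buy much more than the first rate.

Let $q$ be the least prime above $n^8$, and let $\alpha=\sqrt n/q$. For a uniformly random secret $\mathbf c\in\mathbb Z_q^n$, an LWE sample [Regev, 2009] is
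$$(\mathbf v,\ \langle\mathbf c,\mathbf v\rangle/q+\omega\bmod1),$$
where $\mathbf v$ is uniform in $\mathbb Z_q^n$ and $\omega\sim\mathcal N(0,\alpha^2)$.

**Assumption (Subexponential LWE).** *For every constant $\beta<1$ and all large $n$, no algorithm with running time $2^{n^\beta}$, even a non-uniform one, distinguishes a stream of LWE samples from uniform samples with advantage $2^{-n^\beta}$.*

Diakonikolas et al. [2022] use the analogous assumption with discrete noise.

**Theorem 9 (Lower Bound).** *Assume subexponential LWE. Fix $\epsilon\in(0,1)$ and let $\delta=\epsilon^2/20$. There is a sequence of pairs $(d,m)$, with $d\to\infty$ and $(\log d)^{\epsilon/2}\le m\le(\log d)^\epsilon$, for which the following holds.*

*Take any randomized learner and any horizon $T=T(d)$ such that the $T$ rounds take total time $\exp(O((\log d)^{1+\delta}))$. For all large $d$ in the sequence, there is a distribution over examples with $k=m$ labels such that:*

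1. *all its examples have $Y\ne\emptyset$ and are separated by one matrix of complexity $D\le d^2$;*
2. *$|Y|=1$ with probability at least $1-m^{-1+\epsilon}$;*
3. *on $T$ independent examples, the learner has $\mathbb E[S]\le m^{-1+\epsilon}\,T$.*

On these same distributions, Algorithm 2 has success rate $1-o(1)$ once $T\ge\exp((\log d)^{2+4\epsilon})$.

**Corollary 10.** *Assume subexponential LWE, and fix $\epsilon>0$, $\beta<1$ and $C\ge2$. No learner with running time polynomial in $k,d,D,T$ guarantees, on all separable sequences,*
$$\mathbb E[S]\ge m^{-1+\epsilon}T-2^{m^C}(kdD)^C\,T^\beta .$$

*Proof.* Apply Theorem 9 with $\min\{\epsilon/2,1/C\}$ in place of $\epsilon$. Then $2^{m^C}\le d$. If $T$ is a large enough power of $d$, the subtracted term is at most $T/d$, and the guarantee contradicts the theorem. □

**Analysis:** Each instance will hide an integer $\tau$ that determines its best label. The reduction knows $\tau$ only modulo a random number $p$, and it accepts any label consistent with that residue. For a fixed $p$, these answers need not respect the comparator's ranking. After we average over $p$ and add small offsets, their probabilities do. A learner that tests one label per round sees only these probabilities, so it cannot distinguish the reduction from a separable source.

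Describing intervals of a hidden LWE projection by quadratics is due to Klivans and Sherstov [2009]; see also Tiegel [2024]. Averaging over different periods appears in the Massart lower bound of Diakonikolas et al. [2022]. There even the best predictor errs, whereas our comparator must always be right.

The notation below is local to this section. Throughout, $n$ is large and
$$N=2^{\lceil n^{1-\delta}\rceil},\qquad\kappa=\lceil n^{2\delta}\rceil,\qquad J=\lceil\log^2n\rceil,\qquad H=4\kappa J,\qquad R=\lceil n^{\epsilon/2}\rceil,$$
$$m=k=HR,\qquad B=kR,\qquad d=(N+2)^2,\qquad\rho=\frac{30k}{R^2}=\frac{30H^2}{k}.$$
We have $H^2=n^{\epsilon^2/5+o(1)}$, $\ n^{\epsilon/2}\le k\le n^{0.6\epsilon+o(1)}$ and $\log d=\Theta(n^{1-\delta})$. So $m$ lies in the stated range, and
$$k\le n,\qquad k\log k=o(\log d),\qquad 30/n\le\rho\le\tfrac12k^{-1+\epsilon}. \tag{5}$$

We first pass to sparse secrets. Let $\mathbf s$ be uniform among the vectors in $\{0,1\}^N$ with exactly $\kappa$ ones. A *planted* sample is a pair $(\boldsymbol\theta,\theta_0)$ in which $\boldsymbol\theta$ is uniform in $[0,1)^N$ and $\theta_0=\langle\mathbf s,\boldsymbol\theta\rangle+e\bmod1$, for an independent noise $e$. A *null* sample is uniform in $[0,1)^{N+1}$.

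The next lemma is a continuous form of the reductions of Micciancio [2018] and Gupte et al. [2022]. We prove it for completeness.

**Lemma 11.** *Assume subexponential LWE. There is a noise law with $|e|\le n^{-6}$ such that, for every constant $\beta<1$, algorithms with running time $2^{O(n^\beta)}$ distinguish planted streams from null streams with advantage at most $1/n$.*

*Proof.* Fix $\beta'$ with $\max\{\beta,1-\delta\}<\beta'<1$. Let $C\in\mathbb Z_q^{n\times j}$ be a hidden uniform matrix, with $j\le N+1$. Consider samples
$$C^\top\mathbf v/q+\mathcal N(0,\alpha^2I)\bmod1, \tag{6}$$
each with a fresh uniform $\mathbf v$. Replacing one coordinate at a time, the assumption shows that they can be distinguished from uniform samples with advantage at most $(N+1)2^{-n^{\beta'}}$. The same holds with larger noise.

Now take $j=N$ and $\sigma^2=(\kappa+1)\alpha^2$. Consider the intermediate stream, taken modulo 1,
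$$\boldsymbol\theta=C^\top\mathbf v/q+\boldsymbol\omega,\qquad\theta_0=\langle C\mathbf s,\mathbf v\rangle/q+\omega_0,\qquad(\boldsymbol\omega,\omega_0)\sim\mathcal N(0,\sigma^2I).$$

*It is indistinguishable from the null stream.* The maps $\mathbf s\mapsto C\mathbf s$ form a universal hash family. By the leftover hash lemma [Håstad et al., 1999], the pair $(C,C\mathbf s)$ is within total variation distance $\frac12\big(q^n/\binom N\kappa\big)^{1/2}$ of uniform. This is at most $2^{-n}$, because $\log\binom N\kappa\ge n^{1+\delta}/2$. Now apply Eq. (6) with $j=N+1$.

*It is indistinguishable from the planted stream.* We have $\theta_0=\langle\mathbf s,\boldsymbol\theta\rangle+e\bmod1$, where $e=\omega_0-\langle\mathbf s,\boldsymbol\omega\rangle$ has law $\mathcal N(0,(\kappa+1)^2\alpha^2)$. Given $e$, the vector $\boldsymbol\omega$ is Gaussian with covariance
$$\sigma^2\big(I-\mathbf s\mathbf s^\top/(\kappa+1)\big)\succeq\alpha^2I.$$
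So we can write $\boldsymbol\omega=\boldsymbol\omega'+\boldsymbol\omega''$, where $\boldsymbol\omega'\sim\mathcal N(0,\alpha^2I)$ is independent of $(\boldsymbol\omega'',e)$. A reduction that draws $\mathbf s$, $\boldsymbol\omega''$ and $e$ itself may use Eq. (6) to replace $C^\top\mathbf v/q+\boldsymbol\omega'$ by a uniform vector. This makes $\boldsymbol\theta$ uniform and independent of $e$.

Finally, conditioning on $|e|\le n^{-6}$ changes each sample by at most $2\exp(-n/2)$ in total variation. All the errors add up to less than $1/n$. □

Next we describe the average over moduli. Split $\{0,\dots,k^2-1\}$ into the blocks $I_a=\{(a-1)k,\dots,ak-1\}$, for $a\in[k]$. Let
$$\pi(p)=\frac{[B-|p-2B|]_+}{B^2}.$$
This is a probability distribution on the integers $B<p<3B$.

**Lemma 12.** *Let $\tau\in I_y$ and $\mu_a=\pi\{p:\tau\in I_a+p\mathbb Z\}$. Then $\mu_y=1$, and $\mu_a=0$ if $|a-y|=1$. Moreover, $|\mu_a-\mu_{a+1}|\le8/R^2$ whenever $y\notin\{a,a+1\}$.*

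*Proof.* The first claim is immediate. The second holds because the points of a neighboring block are at distance between 1 and $2k\le B$ from $\tau$.

For the third, the distances from $\tau$ to the points of $I_a$ and of $I_{a+1}$ form two adjacent runs of $k$ positive integers, all below $k^2=HB$. Each run contains at most one multiple of any $p>B$. So each of $\mu_a$ and $\mu_{a+1}$ equals $\sum_{j=1}^H\pi\{p:jp\text{ lies in the corresponding run}\}$.

Fix $j$. The two sets of integers $p$ are adjacent intervals. Their sizes differ by at most one and are at most $2k/j$. Match their elements in order, leaving at most one unmatched. Matched elements are at distance at most $2k/j$. Since $\pi$ is $B^{-2}$-Lipschitz and bounded by $1/B$, the two masses differ by at most $(2k/j)^2/B^2+1/B$. Summing over $j$ gives at most $7/R^2+H/B=8/R^2$. □

The instances must not reveal $p$. Let $\chi$ be the law of 1 plus a sum of $J$ independent uniform variables on $[0,3B]$.

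Fix $p$ in the support of $\pi$. Each summand falls in $[0,p\lfloor3B/p\rfloor)$ with probability at least $1/2$, and is then uniform modulo $p$. So $\chi$ modulo $p$ is a mixture that gives weight at least $1-2^{-J}$ to the uniform law. Its distribution function $F_p$ on $[0,p)$ is continuous and strictly increasing, and
$$|F_p^{-1}(\theta)-p\theta|\le p\,2^{-J}\qquad\text{for all }\theta\in[0,1). \tag{7}$$

> **The reduction.** To simulate one round from a sample $(\boldsymbol\theta,\theta_0)$:
>
> 1. Draw $p\sim\pi$.
> 2. Independently for each $i\in[N]$, draw $u_i$ from $\chi$ conditioned on $u_i\bmod p=F_p^{-1}(\theta_i)$.
> 3. Draw $\lambda$ with density $8n\exp(-16n|\lambda|)$. Set $w=(p\theta_0+\lambda)\bmod p$ and $u_0=w-\lfloor w\rfloor$.
> 4. Round the entries of $(u_1,\dots,u_N,u_0,1)$ down to multiples of $k^{-2}$, giving $\bar{\mathbf u}$. Present $\mathbf x=\bar{\mathbf u}\otimes\bar{\mathbf u}\,/\,((N+2)k^4)$.
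> 5. If the learner predicts $a$, answer "correct" when $\lfloor w\rfloor\in I_a+p\mathbb Z$. Otherwise answer "correct" with probability $o_a=20(k-a)/R^2$.

The entries of $\bar{\mathbf u}$ lie in $[0,k^2]$, so $\|\mathbf x\|\le1$. In both streams, $\mathbf u=(u_1,\dots,u_N)$ has law $\chi^N$ and is independent of $p$.

Each $F_p$ is an explicit piecewise polynomial. A round can therefore be simulated in time $\mathrm{poly}(N)$ with total variation error $2^{-n}$, and we ignore this error.

**Lemma 13 (Null stream).** *On a null stream, each prediction is declared correct with probability at most $\rho$.*

*Proof.* Given $p$, the variable $w$ is uniform on $[0,p)$ and independent of $\mathbf u$. So $\lfloor w\rfloor$ is uniform on $\{0,\dots,p-1\}$ and independent of the instance and of the past. The probability is at most $k/B+o_1\le1/R+2\rho/3\le\rho$. □

**Lemma 14 (Planted stream).** *For every $\mathbf s$ there is a distribution $\mathcal D_{\mathbf s}$ that satisfies items 1 and 2 of Theorem 9 and has the following property. For every learner, $T$ rounds simulated from the planted stream with secret $\mathbf s$ are within total variation distance $T\exp(-n)$ of $T$ rounds played on independent examples from $\mathcal D_{\mathbf s}$.*

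*Proof.* We proceed in four steps.

*The hidden integer.* By Eq. (7), $p\theta_0\equiv\langle\mathbf s,\mathbf u\rangle+\xi\pmod p$, where $\xi$ is independent of $\lambda$ and
$$|\xi|\le3B(n^{-6}+\kappa2^{-J})\le4n^{-4}.$$
Put $\zeta=\xi+\lambda$ and $\tau=\lfloor\langle\mathbf s,\mathbf u\rangle+\zeta\rfloor$. Since $p$ is an integer,
$$\lfloor w\rfloor\equiv\tau\pmod p,\qquad\langle\mathbf s,\mathbf u\rangle-u_0=\tau-\zeta. \tag{8}$$
Both $\mathbf x$ and $\tau$ are thus functions of $(\mathbf u,\zeta)$.

Call the round *good* if $|\zeta|\le1/8$. This fails with probability at most $\Pr[|\lambda|>1/16]=\exp(-n)$. We always have $\kappa\le\langle\mathbf s,\mathbf u\rangle\le\kappa(3BJ+1)$, so on a good round $0\le\tau<HB=k^2$. Let $y$ be the label with $\tau\in I_y$.

*The answer probabilities are ordered.* The density of $\zeta$ given $(\mathbf u,p)$ is within a factor $\exp(\pm64n^{-3})$ of the density of $\lambda$. Since $\mathbf u$ is independent of $p$, Bayes' rule shows that the law $\tilde\pi$ of $p$ given $(\mathbf u,\zeta)$ satisfies $\tilde\pi\ge\exp(-128n^{-3})\,\pi$. So $\tilde\pi$ has the same support as $\pi$ and is within total variation distance $1/R^2$ of it.

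On a good round, define $\tilde\mu_a$ as in Lemma 12 with $\tilde\pi$ in place of $\pi$. Then $\tilde\mu_y=1$, and $\tilde\mu_a=0$ for the neighbors of $y$. Also $|\tilde\mu_a-\tilde\mu_{a+1}|\le10/R^2$ when $y\notin\{a,a+1\}$. Summing these differences gives $\tilde\mu_a\le10k/R^2=\rho/3$ for all $a\ne y$.

Given $(\mathbf u,\zeta)$, the prediction $a$ is declared correct with probability
$$r_a=\tilde\mu_a+(1-\tilde\mu_a)\,o_a .$$
Thus $r_y=1$, and $r_a\le\rho$ for $a\ne y$. If $y\notin\{a,a+1\}$, then
$$r_a-r_{a+1}=(1-\tilde\mu_{a+1})\frac{20}{R^2}+(1-o_a)(\tilde\mu_a-\tilde\mu_{a+1})\ge0 .$$
If $1<y<k$, then also $r_{y-1}=o_{y-1}>o_{y+1}=r_{y+1}$. So the $r_a$ are nonincreasing along the order
$$y,\ 1,\ 2,\ \dots,\ y-1,\ y+1,\ \dots,\ k. \tag{9}$$

*The distribution.* To sample from $\mathcal D_{\mathbf s}$, draw $(\mathbf u,\zeta)$ conditioned on the round being good. Draw an independent $U$ uniform on $(0,1)$, and output $\mathbf x$ with
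$$Y=\{a:r_a\ge U\}.$$
The set $Y$ is a nonempty prefix of the order (9). It equals $\{y\}$ with probability at least $1-\rho$, which gives item 2.

Every label $a$ belongs to $Y$ with conditional probability $r_a$. In the simulation, the learner's prediction is independent of $p$ given $(\mathbf u,\zeta)$ and the past. Its one bit of feedback therefore has the same conditional law in the two processes. They can be coupled to agree until the first round that is not good.

*Separability.* Let $z=\langle(\mathbf s,-1,0),\bar{\mathbf u}\rangle$. By Eq. (8), $|z-\tau|\le1/8+(\kappa+1)/k^2\le1/4$. Define
$$Z_a=\big(z-(a-1)k+\tfrac12\big)\big(z-ak+\tfrac12\big).$$
This is negative for $a=y$ and positive otherwise. Both factors have absolute value between $1/4$ and $k^2$, and they differ by $k$. Hence $1\le|Z_a|\le k^4$.

Give label $a$ the score $-(2k^4)^aZ_a$. Label $y$ scores at least 1, and all other labels score at most $-1$. If $a<b$ and neither is $y$, the score of $a$ exceeds that of $b$ by at least $(2k^4)^b-(2k^4)^ak^4\ge1$. The scores therefore follow the order (9) with margin 1, and separate every prefix of it.

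These scores equal $W^\star\mathbf x$, where row $a$ of $W^\star$ is
$$-(2k^4)^a(N+2)k^4\ \big(\mathbf s,-1,\tfrac12-(a-1)k\big)\otimes\big(\mathbf s,-1,\tfrac12-ak\big).$$
By Eq. (5), $2\|W^\star\|_F^2\le d\,k^{O(k)}\le d^2$. This gives item 1. □

*Proof of Theorem 9.* Run the learner for $T$ simulated rounds. If it exceeds its time bound, stop it and predict label 1 thereafter. Then output the answer given on a uniformly random round.

This distinguisher runs in time $2^{O(n^{1-\delta^2})}$. By Lemma 13, it outputs "correct" with probability at most $\rho$ on a null stream. By Lemma 11, it does so with probability at most $\rho+1/n$ on a planted stream.

By Lemma 14, the learner's expected success rate on $\mathcal D_{\mathbf s}$, averaged over $\mathbf s$, is at most
$$\rho+1/n+T\exp(-n)\le2\rho\le m^{-1+\epsilon},$$
where we used Eq. (5). The same bound therefore holds for some $\mathbf s$. □

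## 6. Extensions and Open Problems

**A Second Suggestion:** The lower bound depends on the learner testing only one label per instance. Suppose that after a failure it may try one more. It can then predict the Perceptron's top label, follow a failure with a uniformly random other label, and update if that label succeeds.

Each failure leads to an update with probability at least $1/(k-1)$. By Section 2, there are at most $D$ updates on separable data. So the first prediction fails at most $(k-1)D$ times in expectation, for every $m$ and $T$.

On the distributions of Theorem 9, polynomially many second tries thus raise the efficient success rate from at most $m^{-1+\epsilon}$ to nearly 1. Under the LWE assumption, this is a computational reason for showing several labels, as Kakade et al. [2008] proposed.

**Achievable Rates and Open Problems:** Theorem 9 needs $m$ to grow slowly with the dimension, and it leaves a gap of $m^\epsilon$. We do not know whether $1/(m-1)$ is the exact limit at polynomial cost for a fixed $m\ge3$. The smallest open case is $k=m=3$. There Algorithm 1 reaches rate $1/2$ in polynomially many rounds, and Algorithm 2 approaches rate 1 in $D^{O(\log D)}$ rounds.

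At the other extreme, Theorem 7 is exponential in a power of $m$, while our lower bound is only quasi-polynomial. It is open whether quasi-polynomial cost suffices with no bound on the number of correct labels.
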